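\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Large Deviations in the Friendship Paradox for Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhattacharya, Chakrabarty and Hazra proved that the empirical distribution of the eigen-friendship biases of an inhomogeneous Erd\H{o}s--R\'enyi graph converges in probability. We determine how unlikely a deviation is when the graphon is continuous and strictly positive and the degrees are of order $d$. For fixed vertex labels and $1\ll d\ll\sqrt n$, we prove a large deviation principle at speed $n\log d$ for this distribution, viewed as a law on the extended real line. The rate is the measure of the set on which the graphon eigenvalue equation has to fail. For $G(n,d/n)$ in this range, a fraction $s\in(0,1)$ or more of the vertices have bias at least $x>0$ with probability $d^{-(\min\{s,2x^2\}+o(1))n}$. If the degree function is not constant and $d^2\log d\gg\log n$, convergence is much slower. With fixed labels and $d\ll\sqrt n$, every sufficiently small fixed deviation has probability $\exp(-(\rho^2+o(1))d^2\min\{\log d,\frac12\log(n/d)\})$, where $\rho$ is the principal eigenvalue of the graphon. With independent uniform labels, the exponent has order $\min\{d^2\log d,n\}$ up to $d=n$.
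\end{abstract}

\keywords{Generalized friendship paradox, eigenvector centrality, large deviations, sparse random graphs, graphons}
\subjclass[2020]{05C80, 60F10, 60B20}
\maketitle

\section{Introduction}

On average, the neighbours of a vertex in a finite network have at least as many neighbours as the vertex itself. This is the friendship paradox of \cite{Feld}. Its analogues for other vertex attributes are called generalized friendship paradoxes (\cite{EJ}). One attribute for which the paradox always holds on connected graphs is eigenvector centrality (\cite{HV}). The \emph{eigen-friendship bias} of a vertex is the mean centrality of its neighbours minus its own centrality, and the paradox says that these biases have a non-negative average.

The empirical distribution of the biases carries more information than their average. For degrees it was analysed by \cite{HHP}. For eigenvector centrality it was studied by \cite{BCH}, in random graphs generated by a continuous graphon. They proved convergence in probability to an explicit law $\mu_\infty$ when the degrees are of order $d\gg(\log n)^\xi$ for some $\xi>4$. We ask how far this convergence can be strengthened: how probable is a deviation from $\mu_\infty$, and which other laws can appear? The only large deviation principle (LDP) for friendship biases that we know of is due to \cite{HP}. It concerns the signs of the degree biases along a path in a Galton--Watson tree.

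Much more is known about the largest eigenvalue. In dense graphs its large deviations follow from the theory of \cite{CV}; see \cite{CHHS} for the inhomogeneous case. Its upper tail in $G(n,d/n)$ was found by \cite{CD} and \cite{BG} for $\sqrt n\ll d\ll n$. The work closest to ours is \cite{Basak}, which treats $\sqrt{\log n/\log\log n}\ll d\le n^{1/2-o(1)}$. There the eigenvalue exceeds $\theta d$, for $\theta>1$, at the cost of a single star or clique, whichever is cheaper.

For eigenvectors, it is well known that one vertex of degree about $d^2$ can cause localization (\cite{MZN}). Such vertices occur naturally when $d$ is of order $\sqrt{\log n/\log\log n}$ or smaller (\cite{KS,ADK}). \cite{AB} show, for sparse Wigner matrices with bounded entries, that an atypically large top eigenvalue forces a localized component in its eigenvector. These results do not give the probability of a prescribed change in the entries at a positive fraction of the vertices, which is what the bias distribution records.

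The present paper computes that probability for strictly positive graphons. With fixed vertex labels and $1\ll d\ll\sqrt n$, the bias distribution satisfies an LDP at speed $n\log d$ (Theorem \ref{thm:ldp}). Deviations are realized at optimal cost by a forest of about $n/d^2$ stars with suitably tuned sizes, which leaves the limiting distribution of the rescaled degrees unchanged. For $G(n,d/n)$ we evaluate the rate of every law on $\mathbb R$ in closed form (Theorem \ref{thm:er}). The rate function vanishes on all contractions of $\mu_\infty$ towards the origin, so convergence to a non-trivial $\mu_\infty$ takes place at a lower speed. Theorem \ref{thm:fail} identifies that speed. For positive graphons with non-constant degree function, it gives matching upper and lower bounds on the order of the exponent throughout the range of the random-label model of \cite{BCH}. It also gives the exact constant when $d^2\log d\ll n$. The competition between a star and a clique behind that constant is the one discovered by \cite{Basak}.

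Our main tool is a sharp estimate for the number of edges that must be deleted to make the adjacency matrix concentrate. Regularization by deletion goes back to \cite{FO}; see also \cite{LLV}. We delete subgraphs in which adjacent degrees have a large product, an idea adapted from the cores of \cite{HMS} and \cite{Basak}. A lemma of \cite{BL} controls what remains.

\section{Setup and Main Results}

\noindent\textbf{The bias distribution.}
Let $G_n$ be a graph on $[n]$ with adjacency matrix $A$ and largest eigenvalue $\lambda_1$. Let $r\ge0$ be a corresponding eigenvector with $\frac1n\sum_ir_i^2=1$. If there are several, any rule may be used to choose one. The bias of a non-isolated vertex $i$ is
\[
\Delta_i=\frac1{\deg(i)}\sum_jA_{ij}r_j-r_i=\Big(\frac{\lambda_1}{\deg(i)}-1\Big)r_i .
\]
Isolated vertices have bias $0$. We study $\mu_n=\frac1n\sum_i\delta_{\Delta_i}$ as an element of the compact space $\mathcal P$ of probability measures on $[-\infty,\infty]$. The weak topology on $\mathcal P$ is given by the metric
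\[
\dist(\mu,\mu')=\inf\big\{\mathbb E|\arctan Z-\arctan Z'|:\ Z\sim\mu,\ Z'\sim\mu'\big\}.
\]

\noindent\textbf{Assumption.} Throughout, $W:[0,1]^2\to[w,1]$ is symmetric and continuous, with $w>0$.

\smallskip
Let $T$ be the integral operator on $L^2[0,1]$ with kernel $W$, and let $K=T\one$ be the degree function. By the Krein--Rutman theorem, $\rho=\|T\|$ is a simple isolated eigenvalue. Its positive unit eigenfunction $\phi$ is continuous and bounded away from zero. Let $\eps=\eps_n\in(0,1]$ and $d=n\eps$. Given labels $x_1,\dots,x_n\in[0,1]$, distinct vertices $i,j$ are joined independently with probability $\eps W(x_i,x_j)$.

\smallskip
\noindent\textbf{Model A (fixed labels).} The labels are deterministic, may depend on $n$, and satisfy $\max_i|x_i-i/n|\to0$.

\smallskip
\noindent\textbf{Model B (random labels).} The labels are the order statistics of $n$ independent uniform variables.

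\smallskip
Model B is that of \cite{BCH}. Model A is a sparse version of their Model A, and it also describes Model B conditionally on typical labels. With $U$ uniform on $[0,1]$, their limit $\mu_\infty$ is the law of
\[
\Delta_\infty=\Big(\frac{\rho}{K(U)}-1\Big)\phi(U).
\]
Note that $\mu_\infty=\delta_0$ if and only if $K$ is constant.

\smallskip
\noindent\textbf{The rate function.}
Call a pair $(\theta,u)$, with $\rho\le\theta<\infty$ and $0\le u\in L^2[0,1]$, \emph{admissible} if
\begin{equation}\label{eq:adm}
Y:=u-\theta^{-1}Tu\ge0\qquad\text{and}\qquad\langle u,u+Y\rangle\le1 .
\end{equation}
Its \emph{cost} is the Lebesgue measure of $\{Y>0\}$. Its \emph{law} $\mu_{\theta,u}$ is the law of $(\theta/K(U)-1)u(U)$. Let $\mathcal M_s$ be the closure in $\mathcal P$ of the set of laws of admissible pairs of cost at most $s$, and put
\[
I(\mu)=\inf\{s\ge0:\mu\in\mathcal M_s\}\in[0,1]\cup\{\infty\}.
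\]
The level sets $\{I\le s\}=\bigcap_{s'>s}\mathcal M_{s'}$ are compact.

\begin{theorem}[\textbf{Large deviation principle}]\label{thm:ldp}
Consider Model A with $1\ll d\ll\sqrt n$. For every Borel set $\mathcal B\subset\mathcal P$,
\[
-\inf_{\mathcal B^\circ}I\le\liminf_{n\to\infty}\frac{\log\PP(\mu_n\in\mathcal B)}{n\log d}
\le\limsup_{n\to\infty}\frac{\log\PP(\mu_n\in\mathcal B)}{n\log d}\le-\inf_{\overline{\mathcal B}}I .
\]
Moreover, $I(\mu)=0$ if and only if $\mu$ is the law of $t\Delta_\infty$ for some $t\in[0,1]$.
\end{theorem}

\begin{remark}
In the construction for the lower bound, $\theta$ is the limit of $\lambda_1/d$, and $u$ is the eigenvector outside a set of about $n/d^2$ hubs. The function $Y$ is the centrality received from the hubs, and $\langle u,Y\rangle$ is the squared norm carried by them. Each vertex in $\{Y>0\}$ needs one edge to a hub. This has probability about $1/d$ whatever the value of $Y$, so only the support of $Y$ enters the cost.
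\end{remark}

\begin{theorem}[\textbf{The homogeneous case}]\label{thm:er}
Let $W\equiv1$, so that $G_n=G(n,d/n)$.

\emph{(a)} Let $\mu$ be a probability measure on $\mathbb R$. If $\mu(-\infty,0)>0$, then $I(\mu)=\infty$. Otherwise let $c$ be the smallest point of its support. Then $I(\mu)=1-\mu(\{c\})$ if $c=0$, or if $\mu$ has a finite second moment and
\begin{equation}\label{eq:moment}
c^2\int x(2x-c)\,\mu(dx)\le\Big(\int x\,\mu(dx)-c\Big)^2 .
\end{equation}
In all remaining cases $I(\mu)=1$.

\emph{(b)} If $1\ll d\ll\sqrt n$, then for all $x>0$ and $0<s<1$,
\[
\lim_{n\to\infty}\frac{1}{n\log d}\log\PP\big(\#\{i:\Delta_i\ge x\}\ge sn\big)=-\min\{s,2x^2\}.
\]
\end{theorem}

By (a), mass can be sent to $+\infty$ at bounded cost. This is why we work on the extended line. To state the last theorem, set
\[
b_n=\min\Big\{\log d,\ \frac12\log\frac nd\Big\},\qquad a_n=d^2b_n .
\]

\begin{theorem}[\textbf{The probability of missing the limit}]\label{thm:fail}
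Suppose that $K$ is not constant and $d^2\log d\gg\log n$. Fix $0<\zeta<\dist(\mu_\infty,\delta_0)$, and let $p_n=\PP(\dist(\mu_n,\mu_\infty)>\zeta)$.

\emph{(a)} In Model A with $d\ll\sqrt n$, and in Model B with $d^2\log d\ll n$,
\[
-\log p_n=(\rho^2+o(1))\,a_n .
\]

\emph{(b)} In Model B, with no upper restriction on $d\le n$, we have $-\log p_n\asymp\min\{d^2\log d,\,n\}$.
\end{theorem}

The constant in (a) does not depend on $\zeta$. To leading order, a small deviation from $\mu_\infty$ is as unlikely as a collapse to $\delta_0$. We do not treat Model A when $d$ is of order $\sqrt n$ or larger.

\section{Proofs}

The argument has four steps. Theorem \ref{thm:er} is derived afterwards, in Section \ref{s:ex}.
\begin{enumerate}
\item We find a subgraph $H$ whose removal makes $A$ concentrate, and we estimate the tails of its size and norm.
\item We show that if $H$ has at most $sn$ edges, then $\mu_n$ is close to $\mathcal M_s$.
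\item We realize admissible pairs by planting star forests.
\item We combine these facts, and account for the randomness of the labels in Model B.
\end{enumerate}

We identify a graph with its adjacency matrix, write $e(H)$ for the number of edges of $H$, and write $\|\cdot\|$ for the operator norm. A vector $v\in\mathbb R^n$ is identified with the function $x\mapsto v_{\lceil nx\rceil}$. Inner products and $L^p$ norms refer to Lebesgue measure on $[0,1]$, so $\|r\|_2=1$. We always assume that $d\to\infty$ and that $n$ is large.

Put $P_{ij}=\eps W(x_i,x_j)$ for all $i,j$, including $i=j$. In Model A the step kernel $W(x_{\lceil nx\rceil},x_{\lceil ny\rceil})$ converges uniformly to $W$. Hence, uniformly in $v$,
\begin{equation}\label{eq:PT}
\|Pv/d-Tv\|_\infty\le o(1)\|v\|_1,\qquad\|P\|/d\to\rho .
\end{equation}
We often use that $\|Tf\|_\infty\le\|f\|_1$. We also use that, for real functions $h_n,h_n'$ on $[0,1]$,
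\begin{equation}\label{eq:meas}
\frac{h_n'-h_n}{1+|h_n|}\to0\text{ in measure}\quad\Longrightarrow\quad
\dist\big(\text{law of }h_n'(U),\ \text{law of }h_n(U)\big)\to0 .
\end{equation}
Finally, a limit that holds along every sequence of graphs chosen from given events holds uniformly on those events.

\subsection{The exceptional subgraph}
Put $\beta=d/\log^2d$ and $L=8\ee^2\log^4d$. A \emph{core} is a non-empty graph without isolated vertices in which the degrees of the two endpoints of every edge have product at least $\beta^2$. Degrees are measured within the core. A union of cores is a core, and so is each component of a core. The first two lemmas hold uniformly over all deterministic labels.

\begin{lemma}\label{lem:count}
The expected number of cores in $G_n$ with $\ell$ vertices and $m$ edges is at most
\[
\binom n\ell\Big(\frac{Lm}{nd}\Big)^m .
\]
\end{lemma}

\begin{proof}
Once the vertex set is chosen, there are at most $4^m$ positive degree sequences $(k_i)$ with sum $2m$. By pairing half-edges, each belongs to at most $(2m)^m/\prod_ik_i!$ simple graphs. If $(k_i)$ is the degree sequence of a core, then
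\[
\prod_ik_i!\ge\ee^{-2m}\prod_ik_i^{k_i}=\ee^{-2m}\prod_{\text{edges }ij}k_ik_j\ge(\beta/\ee)^{2m}.
\]
A given graph with $m$ edges is present with probability at most $(d/n)^m$. Multiplying these bounds proves the lemma.
\end{proof}

Let $m_0=n\sqrt d$, and let $H$ be the union of all cores in $G_n$ that have at most $m_0$ edges.

\begin{lemma}\label{lem:dec}
There are an absolute constant $C_0$ and an event $\mathcal E_n$, with $\PP(\mathcal E_n^c)\le\exp(-nd^{1/3})$, on which
\[
\|A-H-P\|\le C_0\,d/\log d
\]
and $H$ has a vertex cover of size $o(n)$. Moreover, for all $0<s\le\sqrt d$,
\begin{equation}\label{eq:size}
\PP\big(\mathcal E_n\cap\{e(H)\ge sn\}\big)\le3^n(Ls/d)^{sn}.
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma 3.3 of \cite{BL}, which says the following. Let $B$ be a real symmetric matrix with zero diagonal whose rows have $\ell^1$ norm at most $R$. Write $B(S,S')=\sum_{i\in S,j\in S'}B_{ij}$. If $0<\alpha\le R$ and $|B(S,S')|\le\alpha\sqrt{|S||S'|}$ for all disjoint $S,S'$, then $\|B\|\le C\alpha(1+\log(R/\alpha))$ for an absolute constant $C$.

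The function $m\mapsto(Lm/(nd))^m$ decreases on $(0,2m_0]$, and $2m_02^n\le3^n$. By Lemma \ref{lem:count}, for $0<m\le m_0$,
\begin{equation}\label{eq:anycore}
\PP(G_n\text{ contains a core with between $m$ and $2m_0$ edges})\le3^n\Big(\frac{Lm}{nd}\Big)^m .
\end{equation}
For disjoint non-empty $S,S'$ write $\sigma=\sqrt{|S||S'|}$, and call the pair \emph{large} if $3\beta\sigma\ge m_0$. Let $\mathcal E_n$ be the event that no core in $G_n$ has between $m_0$ and $2m_0$ edges, and that $|A(S,S')-P(S,S')|\le\beta\sigma$ for every large pair.

The first condition fails with probability at most $\ee^{-m_0}$, by \eqref{eq:anycore}. Since $\beta^2/\eps\ge m_0$, Bernstein's inequality shows that a given large pair fails with probability at most
\[
2\exp\big(-\tfrac14\min\{\beta^2/\eps,\ \beta\sigma\}\big)\le2\ee^{-m_0/12}.
\]
There are at most $3^n$ pairs, so $\PP(\mathcal E_n^c)\le\exp(-nd^{1/3})$.

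Now work on $\mathcal E_n$, and build $H$ by adding its cores one at a time. Every partial union is a core, and each step adds at most $m_0$ edges. The number of edges therefore never exceeds $m_0$. As $H$ is empty or a core, \eqref{eq:size} follows from \eqref{eq:anycore}. The vertices of $H$-degree at least $\beta$ cover $H$, and there are at most $2m_0/\beta=o(n)$ of them.

Let $B=A-H-\mathbb EA$. For a large pair, $|B(S,S')|\le\beta\sigma+m_0\le4\beta\sigma$. For any other pair, $P(S,S')\le\eps\sigma^2\le\beta\sigma$, and we claim that $(A-H)(S,S')\le2\beta\sigma$.

If not, choose $\lfloor2\beta\sigma\rfloor+1\le m_0$ edges of $A-H$ between $S$ and $S'$. In this bipartite graph, repeatedly delete vertices of $S$ of degree below $\beta\sigma/|S|$ and vertices of $S'$ of degree below $\beta\sigma/|S'|$. At most $2\beta\sigma$ edges are lost, so a core remains. It has at most $m_0$ edges and none lies in $H$, a contradiction.

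Similarly, all degrees in $A-H$ are below $\beta^2$, because a star with at least $\beta^2$ edges is a core and has fewer than $n\le m_0$ edges. We may thus apply the quoted lemma with $\alpha=4\beta$ and $R=d^2$. It gives $\|B\|=O(d/\log d)$. Since $\|P-\mathbb EA\|\le1$, the proof is complete.
\end{proof}

\begin{lemma}\label{lem:norm}
Suppose that $d\ll\sqrt n$ and $d^2\log d\gg\log n$. For every fixed $\theta>0$,
\[
\PP(\|H\|\ge\theta d)\le\exp\big(-(\theta^2-o(1))a_n\big).
\]
\end{lemma}

\begin{proof}
Here $\frac12\log d\le b_n\le\log d$, so $\log n\ll a_n\ll n\log d$. By Lemma \ref{lem:dec} we may assume that $e(H)\le n$. If $\|H\|\ge\theta d$, then $G_n$ contains a connected core $F$ with $m\le n$ edges, $\ell$ vertices and norm $\lambda\ge\theta d$. Put $j=m+1-\ell$, so that $0\le j\le m$.

Let $F'$ be the subgraph induced by the vertices of $F$-degree at least $\beta$, and let $m'=e(F')$. The other vertices are pairwise non-adjacent, and their degrees sum to $m-m'$. Hence $\ell\le m-m'+2m/\beta$, which gives $m'\le j+2m/\beta$. These other vertices lie in at most $\beta m/2$ triangles. All eigenvalues of $F$ and $F'$ are in $[-\lambda,\lambda]$, so
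\[
\lambda^3-\lambda(2m-\lambda^2)\le\tr F^3\le\tr(F')^3+3\beta m\le2\lambda m'+3\beta m .
\]
(The first inequality is the triangle bound of \cite{BN}.) Dividing by $2\lambda$, we obtain
\begin{equation}\label{eq:mj}
\theta^2d^2\le\lambda^2\le(1+o(1))(m+j).
\end{equation}

Next, $\binom n\ell\le(n/m)^\ell(\ee m/\ell)^\ell\le\ee^m(n/m)^\ell$. By Lemma \ref{lem:count}, the expected number of cores with parameters $\ell,m$ is at most
\[
n\,(\ee L/d)^m(m/n)^j .
\]
If $m\ge\theta^2d^2$, this is at most $n\exp(-(\theta^2-o(1))d^2\log d)$. If $m<\theta^2d^2$, it is at most
\[
n\big(\ee L(1+\theta^2)\big)^m\,d^{-(m-j)}(d/n)^j\le n\exp\big(-(1-o(1))b_n(m+j)\big).
\]
Apply \eqref{eq:mj} and sum over the at most $n^2$ pairs $(\ell,m)$. The factor $n^3$ is $\ee^{o(a_n)}$.
\end{proof}

\subsection{From the exceptional subgraph to the biases}

\begin{lemma}\label{lem:struct}
Let the labels be as in Model A. Let $G_n$ be deterministic graphs with subgraphs $F=F_n$ such that $\|A-F-P\|=o(d)$.

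\emph{(i)} If $e(F)\le sn$ for a fixed $s$, and $F$ has a vertex cover $Q$ of size $o(n)$, then $\dist(\mu_n,\mathcal M_s)\to0$.

\emph{(ii)} Suppose that $e(F)=o(n)$. If $\limsup\|F\|/d<\rho$, then $\mu_n\to\mu_\infty$. If $\liminf\|F\|/d>\rho$, then $\mu_n\to\delta_0$.
\end{lemma}

\begin{proof}
Let $\theta_n=\lambda_1/d$ and $K_n=A\one/d$. Then $\Delta=(\theta_n/K_n-1)r$ wherever $K_n>0$. The largest eigenvalue is monotone under inclusion of graphs, so $\theta_n\ge\|F\|/d$ and $\theta_n\ge\|A-F\|/d=\rho-o(1)$. Whenever $e(F)=O(n)$, we have $\|F\one/d\|_1\to0$, and \eqref{eq:PT} gives
\begin{equation}\label{eq:deg}
K_n\to K\quad\text{in }L^1 .
\end{equation}
The eigenvalue equation reads
\begin{equation}\label{eq:eig}
\theta_nr=Tr+Fr/d+o(1)\quad\text{in }L^2 .
\end{equation}

(i) Put $r'=r\one_{Q^c}$ and $Y=\one_{Q^c}Fr/\lambda_1$, so that $0\le Y\le r'$. As $|Q|=o(n)$, both $\one_QTr$ and $T(r-r')$ tend to zero in $L^2$. Restricting \eqref{eq:eig} to $Q^c$ therefore yields
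\begin{equation}\label{eq:bulk}
\theta_nr'=Tr'+\theta_nY+o(1)\quad\text{in }L^2 .
\end{equation}
Each edge of $F$ has at most one endpoint outside $Q$. It follows that $\{Y>0\}$ has measure at most $s$, and that
\begin{equation}\label{eq:budget}
\langle r',Y\rangle=\frac{\langle Fr',r-r'\rangle}{\lambda_1}\le\frac{\langle Ar,r-r'\rangle}{\lambda_1}=1-\|r'\|_2^2 .
\end{equation}
Passing to subsequences, it is enough to treat two cases.

\emph{Case 1: $\inf_n\theta_n>\rho$.} Here $\theta_n$ may be unbounded. Let $u_n=(1-T/\theta_n)^{-1}Y$, which is non-negative by the Neumann series. By \eqref{eq:bulk}, $(\theta_n-T)(r'-u_n)\to0$ in $L^2$. Hence $r'-u_n\to0$, and then $\theta_n(r'-u_n)\to0$, in $L^2$. By \eqref{eq:budget}, $\langle u_n,u_n+Y\rangle\le1+o(1)$. So for some $\tau_n\to1$ the pair $(\theta_n,\tau_nu_n)$ is admissible, with cost at most $s$.

Put $h_n=(\theta_n/K-1)u_n$. Outside a set of measure $o(1)$,
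\[
\Delta-h_n=\frac{\theta_n(r'-u_n)}{K_n}+\theta_nu_n\Big(\frac1{K_n}-\frac1K\Big)-(r'-u_n).
\]
Now $K\ge w$, $\theta_nu_n\le|h_n|+u_n$, and $u_n$ is bounded in $L^2$. Together with \eqref{eq:deg}, this shows that $(\Delta-h_n)/(1+|h_n|)\to0$ in measure. By \eqref{eq:meas}, $\dist(\mu_n,\mu_{\theta_n,\tau_nu_n})\to0$.

\emph{Case 2: $\theta_n\to\rho$.} Pairing \eqref{eq:bulk} with $\phi$ gives $\langle Y,\phi\rangle\to0$, so $Y\to0$ in $L^1$. Along a further subsequence, $r'$ converges weakly in $L^2$ to some $u\ge0$ with $\|u\|_2\le1$. Since $T$ is compact, \eqref{eq:bulk} gives $r'\to Tu/\rho$ in $L^1$. Thus $u=Tu/\rho$, and $u=t\phi$ with $t\in[0,1]$. Consequently $\Delta\to t(\rho/K-1)\phi$ in measure. The pair $(\rho,t\phi)$ is admissible and has cost $0$.

(ii) Let $Q$ be the set of non-isolated vertices of $F$. Then $|Q|=o(n)$, and \eqref{eq:bulk} holds with $Y=0$.

Suppose that $\limsup\|F\|/d<\rho$. Restricting \eqref{eq:eig} to $Q$ gives $(\theta_n-\|F\|/d)\|r\one_Q\|_2\to0$. Hence $r\one_Q\to0$ and $Fr/d\to0$ in $L^2$, so $(\theta_n-T)r\to0$. Since $\theta_n\ge\rho-o(1)$ and $r\ge0$, the spectral gap forces $\theta_n\to\rho$ and $r\to\phi$ in $L^2$. With \eqref{eq:deg}, this gives $\mu_n\to\mu_\infty$.

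Suppose instead that $\liminf\|F\|/d>\rho$. Then we are in Case 1 with $u_n=0$, so $\mu_n\to\delta_0$.
\end{proof}

\subsection{Planting}
In this subsection we work in Model A with $1\ll d\ll\sqrt n$.

\begin{lemma}\label{lem:plant}
Let $Q\subset[n]$ have size $o(n)$. Let $\Pi$ be either the set of pairs contained in $Q$ or the set of pairs meeting $Q$. Let $\mathcal F$ be a family of graphs, each with $m$ edges, all in $\Pi$. There is a sequence $\eta_n\to0$ such that
\[
\PP\big(G_n\text{ contains some }F\in\mathcal F\text{ with }\|A-F-P\|\le\eta_nd\big)\ge q_n|\mathcal F|(w\eps)^m\ee^{-2d|Q|},
\]
where $q_n=\ee^{-4n}$. If $d^2\log d\gg\log n$, we may take $q_n=1/2$.
\end{lemma}

\begin{proof}
We first find $\eta_n'\to0$ with $\PP(\|A-P\|\le\eta_n'd)\ge q_n$. If $d^2\log d\gg\log n$, this follows from Lemmas \ref{lem:dec} and \ref{lem:norm}.

In general, take $\eta_n'=C_0/\log d$ and $s=3/\log d$. By Lemma \ref{lem:dec}, with probability at least $1/2$ the graph $G_n$ arises by adding at most $sn$ edges to a graph $G'$ with $\|G'-P\|\le\eta_n'd$. Adding an edge multiplies the probability of a graph by at most $2\eps$. Therefore
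\[
\frac12\le\PP(\|A-P\|\le\eta_n'd)\sum_{k\le sn}\frac{(nd)^k}{k!}.
\]
The sum is at most $(\ee d/s)^{sn}=\ee^{(3+o(1))n}$, as required.

Let $A'$ be obtained from $A$ by deleting the edges in $\Pi$. Setting the block $Q\times Q$ of a matrix to zero at most doubles its norm, and so does setting the rows and columns in $Q$ to zero. Either operation changes $P$ by at most $\eps\sqrt{2n|Q|}$ in Frobenius norm. Thus
\[
\|A'-P\|\le2\|A-P\|+d\sqrt{2|Q|/n}.
\]
With $\eta_n=2\eta_n'+\sqrt{2|Q|/n}$, we get $\PP(\|A'-P\|\le\eta_nd)\ge q_n$.

For $F\in\mathcal F$, consider the event that the edges of $G_n$ in $\Pi$ are exactly those of $F$. These events are disjoint and independent of $A'$. Each has probability at least $(w\eps)^m(1-\eps)^{n|Q|}\ge(w\eps)^m\ee^{-2d|Q|}$.
\end{proof}

Call an admissible pair \emph{regular} if $\theta>\rho$, the function $Y$ is constant on each of finitely many intervals that partition $[0,1]$, and $\langle u,u+Y\rangle=1$.

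\begin{lemma}\label{lem:reg}
For every admissible pair of cost $s$ and every $\eta>0$, there is a regular pair of cost at most $s+\eta$ whose law is within distance $\eta$ of the law of the given pair.
\end{lemma}

\begin{proof}
We make three modifications. Each moves the law, and increases the cost, by an arbitrarily small amount.

First suppose that $\theta=\rho$. Then $\langle Y,\phi\rangle=0$, so $Y=0$ and $u=t\phi$ with $t\in[0,1]$. Let $\theta_j=\rho/(1-j^{-2})$, and let $Y_j$ be the multiple of $\one_{[0,1/j]}$ with $\langle Y_j,\phi\rangle=tj^{-2}$. Then $\|Y_j\|_2\to0$, and the spectral gap gives $(1-T/\theta_j)^{-1}Y_j\to t\phi$ in $L^2$. After multiplication by factors tending to $1$, these functions form admissible pairs with $\theta_j$. So we may assume that $\theta>\rho$.

The map $Y\mapsto u=(1-T/\theta)^{-1}Y$ is now bounded on $L^2$, and $u\ge Y$ whenever $Y\ge0$. Approximate $\{Y>0\}$ in measure by a finite union of intervals, and approximate $Y$ in $L^2$ by a non-negative step function supported there. Multiplying by a factor close to $1$, we arrange that $\langle u,u+Y\rangle<1$.

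Finally, add $Z=\kappa\sqrt j\,\one_{[0,1/j]}$ to $Y$. For $\kappa=1$, the new value of $\langle u,u+Y\rangle$ is at least $2\|Z\|_2^2=2$. So it equals $1$ for some $\kappa\in(0,1)$. The change in $u$ is $Z+(\theta-T)^{-1}TZ$. This tends to zero in measure as $j\to\infty$, because $\|TZ\|_\infty\le j^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:forest}
If $(\theta,u)$ is regular with cost $s$, then for every $\eta>0$,
\[
\PP\big(\dist(\mu_n,\mu_{\theta,u})<\eta\big)\ge d^{-(s+o(1))n}.
\]
\end{lemma}

\begin{proof}
Write $u=f+Y$, where $f=Tu/\theta$ is continuous and strictly positive. Constants $c>0$ and implied constants below may depend on $W,\theta,u$.

\emph{The forests.} Let $k_n=\lfloor\min\{\log d,\sqrt n/d\}\rfloor$, which tends to infinity. Cut each of the intervals on which $Y$ is a positive constant into $k_n$ equal pieces, and call the pieces $J_a$. Let $y_a$ and $u_a$ be the values of $Y$ and $u$ at the midpoint of $J_a$, and set
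\[
D_a=\lceil\theta^2d^2y_a/u_a\rceil\asymp d^2 .
\]
Reserve the first $\lfloor n/d\rfloor$ vertices. Among the unreserved vertices $i$ with $i/n$ in the interior of $J_a$, choose a largest set $\Lambda_a$ whose size $N_a$ is a multiple of $D_a$. Since $n/d+d^2\ll n/k_n$, we have $N_a=(1+o(1))n|J_a|$ uniformly in $a$. Hence $N:=\sum_aN_a=(s+o(1))n$.

Choose disjoint sets $Q_a$ of $N_a/D_a$ reserved vertices. Their union $Q$ has size $O(n/d^2)$. Let $\mathcal F$ consist of the star forests in which, for each $a$, every vertex of $\Lambda_a$ is joined to exactly one vertex of $Q_a$, and every vertex of $Q_a$ has degree $D_a$. Then
\[
|\mathcal F|=\prod_a\frac{N_a!}{(D_a!)^{N_a/D_a}}\ge\prod_a\Big(\frac{N_a}{\ee D_a}\Big)^{N_a}\ge\Big(\frac{cn}{k_nd^2}\Big)^N .
\]
The event in Lemma \ref{lem:plant} therefore has probability at least $d^{-(s+o(1))n}$. It remains to show that $\mu_n\to\mu_{\theta,u}$ along any sequence of graphs containing some $F\in\mathcal F$ with $\|A-F-P\|=o(d)$.

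\emph{An approximate eigenvector.} Define a positive vector $v$ by
\[
v_i=\begin{cases}\theta d\,y_a,&i\in Q_a,\\ f(i/n)+y_a,&i\in\Lambda_a,\\ f(i/n),&\text{otherwise.}\end{cases}
\]
Then $v\one_{Q^c}\to u$ in $L^2$ and $\|v\one_Q\|_1=O(1/d)$. Also
\[
\|v\one_Q\|_2^2=\frac1n\sum_a\frac{N_a}{D_a}\theta^2d^2y_a^2=(1+o(1))\sum_a|J_a|u_ay_a\to\langle u,Y\rangle .
\]
By regularity, $\|v\|_2\to1$.

Since $v\to u$ in $L^1$, \eqref{eq:PT} gives $(Pv)_i=\theta d(f(i/n)+o(1))$ uniformly in $i$. For $i\in\Lambda_a$ we have $(Fv)_i=\theta d\,y_a$. For $i\in Q_a$ we have $(Fv)_i=D_a(u_a+o(1))=(1+o(1))\theta^2d^2y_a$. Elsewhere $(Fv)_i=0$. Thus $M=P+F$ satisfies
\begin{equation}\label{eq:approx}
(Mv)_i=(1+o(1))\,\theta d\,v_i\quad\text{uniformly in }i .
\end{equation}

\emph{Comparison with $r$.} Write $r_i=\psi_iv_i$. The usual ground state identity, \eqref{eq:approx} and $\|A-M\|=o(d)$ give
\[
\frac12\sum_{i,j}M_{ij}v_iv_j(\psi_i-\psi_j)^2=\sum_i\frac{(Mv)_i}{v_i}r_i^2-\sum_{i,j}M_{ij}r_ir_j=n\big(\theta d-\lambda_1+o(d)\big).
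\]
The left side is non-negative, while the test vector $v$ shows that $\lambda_1\ge\theta d-o(d)$. Hence $\lambda_1/d\to\theta$, and the left side is $o(nd)$.

We have $M_{ij}v_iv_j\ge cd/n$ for $i,j\notin Q$, and $M_{ij}v_iv_j\ge cd$ on the edges of $F$. With $\bar\psi$ the average of $\psi$ over $Q^c$, it follows that
\[
\sum_{i\notin Q}(\psi_i-\bar\psi)^2=o(n),\qquad\sum_{\text{edges $ij$ of }F}(\psi_i-\psi_j)^2=o(n).
\]
For $j\in Q$, the number $v_j^2$ is at most a constant times the degree of $j$ in $F$. Each vertex outside $Q$ has at most one neighbour in $F$. Summing $(\psi_j-\bar\psi)^2\le2(\psi_j-\psi_i)^2+2(\psi_i-\bar\psi)^2$ over the edges $ij$ of $F$, with $j\in Q$, therefore gives $\sum_{j\in Q}v_j^2(\psi_j-\bar\psi)^2=o(n)$.

As $v$ is bounded on $Q^c$, we conclude that $\|r-\bar\psi v\|_2\to0$. Comparing norms gives $\bar\psi\to1$. So $r\to u$ in measure, and by \eqref{eq:deg}, $\Delta\to(\theta/K-1)u$ in measure.
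\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
Let $\mathcal C$ be closed and $0<s<\inf_{\mathcal C}I$. The compact sets $\mathcal C$ and $\mathcal M_s$ are disjoint. By Lemma \ref{lem:struct}(i), for large $n$ we have $\mu_n\notin\mathcal C$ on $\mathcal E_n\cap\{e(H)\le sn\}$. Lemma \ref{lem:dec} gives $\PP(\mu_n\in\mathcal C)\le d^{-(s-o(1))n}$, which proves the upper bound.

Let $\mathcal O$ be open and $s>\inf_{\mathcal O}I$. Then $\mathcal O$ contains the law of an admissible pair of cost less than $s$. By Lemma \ref{lem:reg}, the pair may be taken regular. Lemma \ref{lem:forest} now proves the lower bound.

The law of $t\Delta_\infty$ comes from the pair $(\rho,t\phi)$, which has cost $0$. Conversely, suppose that $I(\mu)=0$. Take admissible pairs $(\theta_j,u_j)$ whose costs tend to $0$ and whose laws tend to $\mu$. Since $\|Y_j\|_2\le\|u_j\|_2\le1$, we have $Y_j\to0$ in $L^1$. Along a subsequence, $1/\theta_j\to z\in[0,1/\rho]$ and $u_j\to u$ weakly in $L^2$. Then $Tu_j\to Tu$ in $L^2$ and $u=zTu$. So either $u=0$, or $z=1/\rho$ and $u=t\phi$ with $t\in(0,1]$. On $\{Y_j=0\}$,
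\[
(\theta_j/K-1)u_j=(1/K-1/\theta_j)Tu_j .
\]
The right side converges in $L^2$ to $(1/K-z)Tu$, which is $0$ or $t(\rho/K-1)\phi$.
\end{proof}

In Model B with large degrees, the fluctuations of the labels dominate. For a probability measure $\nu$ on $[0,1]$ with quantile function $q_\nu$, put $W^\nu(x,y)=W(q_\nu(x),q_\nu(y))$. This kernel takes values in $[w,1]$, so its principal eigenvalue is simple and isolated. Define $\mu^\nu$ from $W^\nu$ in the way that $\mu_\infty$ is defined from $W$.

\begin{lemma}\label{lem:sanov}
The map $\nu\mapsto\mu^\nu$ is continuous. In Model B with $d^2\log d\gg n$, the sequence $\mu_n$ satisfies the LDP at speed $n$ with rate function $\mu\mapsto\inf\{\mathrm{KL}(\nu\,|\,\mathrm{Leb}):\mu^\nu=\mu\}$, where $\mathrm{KL}$ denotes relative entropy.
\end{lemma}

\begin{proof}
Suppose that integral operators with non-negative symmetric kernels converge in norm to the operator of $W^\nu$. As in \cite{BCH}, their principal eigenvalues converge, and their principal eigenfunctions and degree functions converge in $L^2$. Their bias laws therefore converge to $\mu^\nu$. If $\nu_j\to\nu$ weakly, then $q_{\nu_j}\to q_\nu$ almost everywhere, so $W^{\nu_j}\to W^\nu$ in $L^2$. This proves continuity.

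Let $\nu_n$ be the empirical measure of the labels. The operator with the step kernel of $A/\eps$ is at distance $\|A-P\|/d$ from the operator of $W^{\nu_n}$. The probability measures on $[0,1]$ form a compact set. Hence, by the previous paragraph, for each $\eta>0$ there is $\eta'>0$ such that $\|A-P\|\le\eta'd$ implies $\dist(\mu_n,\mu^{\nu_n})\le\eta$.

Condition on the labels. On $\mathcal E_n$, the inequality $\|A-P\|>\eta'd$ forces $2e(H)\ge\|H\|^2\ge(\eta'd)^2/2$. Apply \eqref{eq:size} with $s=\min\{1,(\eta'd)^2/(4n)\}$, and note that $s\log d\to\infty$. This gives
\[
\frac1n\log\PP\big(\dist(\mu_n,\mu^{\nu_n})>\eta\big)\to-\infty .
\]
The LDP follows from Sanov's theorem, the contraction principle and exponential equivalence (\cite{DZ}, Theorems 6.2.10, 4.2.1 and 4.2.13).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
\emph{Model A, upper bound on $p_n$.} Let $s_n=\max\{d/\sqrt n,(\log d)^{-1/2}\}$. Then $s_n\to0$, while $s_nn\log d\gg n+a_n$. Fix $0<\theta<\rho$. By Lemmas \ref{lem:dec} and \ref{lem:norm}, the event
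\[
\mathcal E_n\cap\{e(H)\le s_nn\}\cap\{\|H\|<\theta d\}
\]
fails with probability at most $\exp(-(\theta^2-o(1))a_n)$. On this event $\mu_n\to\mu_\infty$ uniformly, by Lemma \ref{lem:struct}(ii). Now let $\theta\uparrow\rho$.

\emph{Model A, lower bound on $p_n$.} Fix $\theta>\rho$, and apply Lemma \ref{lem:plant} with $q_n=1/2$ in two ways. First take $Q=\{1\}$, and let $\mathcal F$ consist of all stars centred at $1$ with $m=\lceil\theta^2d^2\rceil$ edges. Since $|\mathcal F|\ge((n-1)/m)^m$, the resulting event has probability at least
\[
\exp\big(-(\theta^2+o(1))d^2\log d\big).
\]
Next take $|Q|=\lceil\theta d\rceil+1$, and let $\mathcal F$ consist of the complete graph on $Q$. The resulting event has probability at least
\[
\exp\big(-(\tfrac12\theta^2+o(1))d^2\log(n/d)\big).
\]
In both cases $e(F)=o(n)$ and $\|F\|\ge\theta d$. By Lemma \ref{lem:struct}(ii), $\mu_n\to\delta_0$ uniformly on these events, so $\dist(\mu_n,\mu_\infty)>\zeta$ there for large $n$. Letting $\theta\downarrow\rho$ proves (a) for Model A.

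\emph{Model B.} Suppose first that $d^2\log d=O(n)$, so that $d\ll\sqrt n$. The result for Model A holds for every permitted sequence of labels. By a diagonal argument, for each $\eta>0$ there is $\eta'>0$ with the following property for all large $n$. Given any labels with $\max_i|x_i-i/n|\le\eta'$, the conditional probability of the deviation lies between $\ee^{-(\rho^2+\eta)a_n}$ and $\ee^{-(\rho^2-\eta)a_n}$. The Dvoretzky--Kiefer--Wolfowitz inequality then gives
\[
\tfrac12\ee^{-(\rho^2+\eta)a_n}\le p_n\le\ee^{-(\rho^2-\eta)a_n}+2\ee^{-2n(\eta')^2}.
\]
This proves (a) for Model B, and also (b) when $d^2\log d=O(n)$.

Suppose next that $d^2\log d\gg n$, and use Lemma \ref{lem:sanov}. The compact set $\{\nu:\dist(\mu^\nu,\mu_\infty)\ge\zeta\}$ does not contain Lebesgue measure, so the relative entropy has a positive minimum on it. On the other hand, the uniform law $\nu$ on $[0,\eta]$ has finite relative entropy, and $\mu^\nu\to\delta_0$ as $\eta\downarrow0$, because the limiting kernel is constant. Hence $-\log p_n\asymp n$. Passing to subsequences completes the proof of (b).
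\end{proof}

\section{Illustrative Examples}\label{s:ex}

\subsection{The homogeneous graph}
Let $W\equiv1$, so that $K=\phi=\one$ and $\rho=1$. Pairs with $\theta=1$ give only the law $\delta_0$, which is also obtained from $u=0$ and any $\theta$. We may therefore assume that $\theta>1$. Put $\gamma=\int Y$. Solving \eqref{eq:adm} for $u$, we find that the bias function $h=(\theta-1)u$ satisfies
\begin{equation}\label{eq:h}
h=\gamma+(\theta-1)Y,\qquad\int h=\theta\gamma,\qquad\langle u,u+Y\rangle=\frac{\int h(2h-\gamma)}{(\theta-1)^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:er}]
(a) Since $h\ge0$, we have $I(\mu)=\infty$ if $\mu(-\infty,0)>0$. Let $\mu$ be a law on $[0,\infty)$ with quantile function $q$. For fixed $R>0$, take $Y=\min\{q,R\}/(\theta-1)$. By \eqref{eq:h}, the pair is admissible for large $\theta$, and $h\to\min\{q,R\}$ as $\theta\to\infty$. Letting $R\to\infty$ gives
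\[
I(\mu)\le1-\mu(\{0\})\le1 .
\]
If $c>0$ and \eqref{eq:moment} holds with a finite second moment, take $\theta=c^{-1}\int q>1$ and $Y=(q-c)/(\theta-1)$. Then $\gamma=c$ and $h=q$, and \eqref{eq:moment} says precisely that the pair is admissible. Thus $I(\mu)\le1-\mu(\{c\})$.

Conversely, suppose that $I(\mu)<1$. Take admissible pairs whose laws tend to $\mu$ and whose costs are at most $I(\mu)+o(1)$. Along a subsequence, the numbers $\gamma_j\in[0,1]$ converge to some $\gamma$. The law of $h_j$ is supported on $[\gamma_j,\infty)$ and has mass at least $1-I(\mu)-o(1)$ at $\gamma_j$. So $\mu$ is supported on $[\gamma,\infty)$ and $\mu(\{\gamma\})\ge1-I(\mu)>0$. Hence $\gamma=c$ and $I(\mu)\ge1-\mu(\{c\})$.

It remains to show that, if moreover $c>0$, then $\mu$ has a finite second moment and satisfies \eqref{eq:moment}. The laws of the $h_j$ are tight in $\mathbb R$. If $\theta_j\to\infty$ along a subsequence, then $Y_j\le h_j/(\theta_j-1)$ tends to zero in measure. As $\|Y_j\|_2\le1$, this would give $\gamma_j\to0$, a contradiction. We may thus assume that $\theta_j\to\theta<\infty$. The functions $h_j$ are then bounded in $L^2$. By \eqref{eq:h}, uniform integrability and Fatou's lemma,
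\[
\int x\,\mu(dx)=\theta c,\qquad\int x(2x-c)\,\mu(dx)\le(\theta-1)^2 .
\]
These two relations imply \eqref{eq:moment}.

(b) An admissible pair of cost at most $\sigma$ has $2\|Y\|_2^2\le1$, so $\gamma\le\sqrt{\sigma/2}$ by the Cauchy--Schwarz inequality. Hence every $\mu\in\mathcal M_\sigma$ gives mass at most $\sigma$ to the open set $(\sqrt{\sigma/2},\infty]$. It follows that $I\ge\min\{s,2x^2\}$ on the closed set $\{\mu:\mu[x,\infty]\ge s\}$.

For the other direction, consider the open set $\mathcal O=\{\mu:\mu(x,\infty]>s\}$. For $s<\sigma<1$ it contains $(1-\sigma)\delta_0+\sigma\delta_{2x}$, whose rate is $\sigma$. For $2x^2<\sigma<1$, choose $y$ with $x/\sigma<y<(2\sigma)^{-1/2}$, and let $Y=y\one_{[0,\sigma]}$. As $\theta\to\infty$, we have $\langle u,u+Y\rangle\to2\sigma y^2<1$, so the pair is admissible for large $\theta$. Its cost is $\sigma$, and its law lies in $\mathcal O$ because $h\ge\sigma y>x$. Thus $\inf_{\mathcal O}I\le\min\{s,2x^2\}$, and Theorem \ref{thm:ldp} completes the proof.
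\end{proof}

The two terms in $\min\{s,2x^2\}$ come from different mechanisms. In the first, $sn$ vertices acquire a large bias by becoming neighbours of hubs. In the second, about $2x^2n$ vertices do so. They then become so central that almost every other vertex acquires a bias of about $x$ through its ordinary edges to them.

\subsection{A rank-one graphon}
Let $W(x,y)=g(x)g(y)$, with $g:[0,1]\to(0,1]$ continuous and not constant. Then $K=g\int g$ is not constant and $\rho=\int g^2$. Take $g(x)=(1+x)/2$, so that $\rho=7/12$, and take $d=(\log n)^5$, which lies in the range of \cite{BCH}. In either model, Theorem \ref{thm:fail} gives
\[
\PP\big(\dist(\mu_n,\mu_\infty)>\zeta\big)=\exp\Big(-\Big(\frac{245}{144}+o(1)\Big)(\log n)^{10}\log\log n\Big)
\]
for all sufficiently small $\zeta>0$. For $g\equiv1$ and the same $d$, Theorems \ref{thm:ldp} and \ref{thm:er} show that the corresponding probability is $\exp(-\Theta(n\log\log n))$. The difference arises because a single large star drives $\mu_n$ to $\delta_0$, and this is a deviation only when $\mu_\infty\ne\delta_0$.

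\end{document}
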